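\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\U}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\newcommand{\Da}{D_{\mathrm{add}}}
\newcommand{\Du}{D_{\mathrm{up}}}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}
\newcommand{\CQFD}{\hfill\rule{2mm}{2mm}\medbreak}
\newtheorem{Theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Coro}{Corollary}
\newtheorem{Remark}{Remark}

\begin{document}

\title{The price of order preservation in the estimation of smooth periodic frontiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hull-type frontier estimators never move down when a sample point is added or moved up. We determine what this property costs for periodic frontiers of H\"older smoothness $\beta>2$, in any dimension. For every $\gamma\geq0$ we find, up to constants, the minimax $L_1$ risk among estimators which one such change can lower by at most $\gamma$. In one variable, the unrestricted rate $N^{-\beta/(\beta+1)}$ requires $\gamma$ to be as large as the error itself. For $\gamma=0$ the best rate is $N^{-2/3}$ if points may be added, and $N^{-5\beta/(6\beta+3)}$ if they may only be moved up. The optimal estimators are built from linear programs. For estimators which no added point can lower, we also obtain the optimal rate on finite-dimensional linear families and the exact minimax constant in the uniform norm.
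\end{abstract}

\section{Introduction}

Consider $N$ independent points drawn uniformly from the set lying under the graph of an unknown positive function $f$ of $d$ variables. Recovering the set amounts to estimating its frontier $f$. In production analysis each point is a firm, and the estimated frontier is the benchmark against which the firms are rated.

The oldest estimators are the hulls of {\sc Farrell}~\cite{Far} and {\sc Deprins} {\it et al.}~\cite{DST}, and the histogram of maxima of {\sc Geffroy}~\cite{Gef}. They preserve order: the benchmark cannot fall because a new firm is observed, or because a firm produces more. The same holds for the local linear estimator of {\sc Hall} {\it et al.}~\cite{HPS}, which is the lowest value at $x$ of a line covering the nearby points.

For frontiers of H\"older smoothness $\beta$, the minimax $L_1$ rate is $N^{-\beta/(\beta+d)}$, see {\sc Korostelev} \& {\sc Tsybakov}~\cite{KT}. It is reached by covering polynomials of sufficiently high degree. Adaptive and multivariate versions for regression with one-sided errors are due to {\sc Jirak} {\it et al.}~\cite{JMR} and {\sc Selk} {\it et al.}~\cite{STM}.

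A global linear programming approach was introduced by {\sc Bouchard} {\it et al.}~\cite{BGIN}. It was made optimal, up to a logarithm, by {\sc Girard} {\it et al.}~\cite{GIN} for $\beta\leq1$, and by {\sc Nazin} \& {\sc Girard}~\cite{NG} for periodic frontiers with $1<\beta\leq2$. In the latter work the tangent to the estimate at each sample abscissa must cover the neighbouring points. Thus each tangent is admissible for the order-preserving program of \cite{HPS}. The extra constraints are described in \cite{NG} as a fee for passing from $\beta\leq1$ to $\beta\leq2$.

This paper asks what the fee is for the next step: how much order preservation must be given up to exploit $\beta>2$? We measure the loss by the largest fall of the estimate that one added, or raised, point can cause. Theorem~\ref{th1} gives the whole trade-off between this quantity and the risk, with matching bounds and no logarithmic factors. Adding and raising lead to different exponents. Theorems~\ref{th2} and~\ref{th3} show that an estimator which no added point can lower gains little over the hull, even in a parametric model.

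The closest earlier results concern particular estimators. {\sc B\'ar\'any} \& {\sc Larman}~\cite{BL} showed that the volume missed by a random convex hull has the order of the wet part, and {\sc Glasauer} \& {\sc Schneider}~\cite{GS} found its exact asymptotic Hausdorff error for smooth bodies. See {\sc Brunel}~\cite{Bru} for a survey, including parametric classes on which the hull is suboptimal. Our lower bounds apply to all estimators with the prescribed order property. That order preservation limits accuracy is a classical idea for linear approximation operators ({\sc Korovkin}~\cite{Kor}) and linear difference schemes ({\sc Godunov}~\cite{God}). To our knowledge, its cost in frontier estimation has not been studied.

Section~\ref{s2} states the problem and defines the estimators. Section~\ref{s3} collects assumptions and preliminary lemmas, and Section~\ref{s4} contains the theorems. All proofs are in the Appendix.

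\section{Problem statement and boundary estimators}\label{s2}

Functions on $\R^d$ which are $1$-periodic in each variable are identified with functions on $\TT=\R^d/\mathbb Z^d$. For $0<f_{\min}\leq f\leq f_{\max}$, put
\[
S_f\triangleq\{(x,y):x\in\TT,\ 0\leq y\leq f(x)\},\qquad C_f\triangleq\int_\TT f .
\]
We write $Z_n$ for a sample of $n$ independent uniform points of $S_f$. An \emph{estimator} is a measurable rule assigning a function $T_Z$ on $\TT$ to every finite unordered family $Z$ of points of $\TT\times[0,\infty)$. Its two \emph{defects} are
\[
\Da(T)\triangleq\sup\,[T_Z(x)-T_{Z'}(x)]_+,\qquad
\Du(T)\triangleq\sup\,[T_Z(x)-T_{Z''}(x)]_+ .
\]
The suprema are over all $x$ and $Z$, all $Z'$ obtained from $Z$ by adding one point, and all $Z''$ obtained by increasing the ordinate of one point. The risk over a class $\F$ is
\[
R_N(T,\F)\triangleq\max_{N\leq n\leq\kappa N}\ \sup_{f\in\F}\E_f\|T_{Z_n}-f\|_1,
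\qquad \kappa\triangleq\lceil2f_{\max}/f_{\min}\rceil .
\]
The risk $R_N^\infty$ is defined in the same way with the uniform norm.

\begin{Remark}\rm
A range of sample sizes is needed, since $\Da$ compares samples of different sizes. The estimator may be tuned to $N$ and to $\F$. It need not cover the sample or stay below $f$, so smoothing and bias corrections are allowed. All our upper bounds hold for every $n\geq N$.
\end{Remark}

We say that $g$ \emph{covers} $Z$ over a set $W$ if $g(X)\geq Y$ for all $(X,Y)\in Z$ with $X\in W$. The \emph{hull} associated with a compact class $\F$ is
\begin{equation}\label{hull}
H_Z(x)\triangleq\min\{g(x):g\in\F\text{ covers }Z\text{ over }\TT\},
\end{equation}
with the value $f_{\max}$ if there is no such $g$.

The other estimators are local. Fix $x\in\TT$. For $w\leq1$, let $W_w$ be the open cube of side $w$ centred at $x$, and let $\av{g}{w}$ be the mean of $g$ over it. Let $\Pi$ be the space of polynomials of degree at most $\ell=\lceil\beta\rceil-1$. Denote by $\Pi_Z$ the set of $q\in\Pi$ which are nonnegative on $W_w$ and cover $Z$ over $W_w$. We use two estimators of $\av fw$:
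\begin{equation}\label{area}
I_Z(x)\triangleq\min_{q\in\Pi_Z}\av qw,\qquad
I^*_Z(x)\triangleq\min_{Q\subseteq Z}\Big\{I_{Z\setminus Q}(x)+\frac{B\,|Q|}{Nw^d}\Big\},
\end{equation}
where $B=24f_{\max}\dim\Pi$. The second one may discard points at a fixed price each.

For $\beta>2$ and $\underline w\triangleq N^{-1/(\beta+d)}\leq w\leq1$, introduce
\begin{equation}\label{par}
\mu\triangleq Nw^{\beta+d},\quad \tau\triangleq\mu^{-2/(d+2)},\quad h\triangleq w\sqrt\tau,\quad
\eps(w)\triangleq\tau w^\beta,\quad \zeta(w)\triangleq\frac{\eps(w)}{\mu}.
\end{equation}
Then $1\leq\mu\leq N$, $h\leq w$, and
\begin{equation}\label{bal}
h^\beta\leq\eps(w)=\frac1{Nh^d}.
\end{equation}
With $\lambda=2C_1\tau$, where $C_1$ is the constant of Lemma~\ref{Lpoly}, our main estimator is
\begin{equation}\label{main}
T^w_Z(x)\triangleq J_Z(x)-\lambda I^*_Z(x),\qquad
J_Z(x)\triangleq\min_{q\in\Pi_Z}\{q(x)+\lambda\av qw\}.
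\end{equation}
The term $J$ preserves order. The subtracted term has a small weight and is insensitive to any single point.

The last estimator uses the fact that the abscissas have density $p=f/C_f$. Take $w=\widetilde w\triangleq N^{-1/(2\beta+d)}$ in (\ref{par}). Split $Z$ into $Z^1$, of size $\lceil|Z|/2\rceil$, and the rest $Z^2$. For an orthonormal basis $(\phi_i)$ of $\Pi$ in $L_2(W_w)$, put
\[
\widetilde p\triangleq\frac1{|Z^1|}\sum_{(X,Y)\in Z^1}\mathbf 1\{X\in W_w\}\sum_i\phi_i(X)\,\phi_i .
\]
Replace $\widetilde p$ by $1$ unless $1/\kappa\leq\widetilde p\leq\kappa$ on $W_w$. Then solve the linear program
\begin{equation}\label{des}
\min\big\{g(x):\ g(t)=a\widetilde p(t)+b\cdot(t-x),\ g\geq0\text{ on }W_h,\ g\text{ covers }Z^2\text{ over }W_h\big\}
\end{equation}
in $(a,b)\in\R\times\R^d$. We define $\widetilde T_Z(x)$ as the average of (\ref{des}) over all splits. The averaging only serves to make $\widetilde T$ independent of the labelling.

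\section{Basic assumptions and preliminary results}\label{s3}

Fix $0<f_{\min}<f_{\max}$ and $L>0$. The class $\Sigma=\Sigma(\beta,L)$ consists of the periodic functions satisfying:
\begin{itemize}
\item[A1.] $f$ is continuous and $f_{\min}\leq f\leq f_{\max}$.
\item[A2.] $f\in C^\ell$, and $|\partial^\alpha f(x)-\partial^\alpha f(t)|\leq L|x-t|^{\beta-\ell}$ for all $x,t$ and $|\alpha|=\ell$.
\end{itemize}
We also consider two other types of classes $\F$, all of whose members satisfy A1. Put $\sigma(t)=\sum_{i=1}^d\sin^2\pi t_i$.
\begin{itemize}
\item[B1.] $\F=\{f_0+u:u\in V,\ \|u\|_\infty\leq b_0\}$, where $b_0>0$ and $V\neq\{0\}$ is a finite-dimensional space of continuous functions.
\item[B2.] $\F=\bar f+\U$, where $\bar f$ is a constant and $\U$ is convex, symmetric, translation invariant and compact in $C^2(\TT)$. Moreover, $\U$ contains positive multiples of $1$ and of $\sigma$.
\end{itemize}
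For $\beta>2$, the class $\Sigma$ satisfies B2 with $\bar f=(f_{\min}+f_{\max})/2$.

Constants $c,C>0$, and those implied by $\asymp$, depend only on $d$ and on the parameters of the class. For $f\in\Sigma$, the Taylor polynomial $q_f\in\Pi$ at $x$ satisfies
\begin{equation}\label{tay}
|f(t)-q_f(t)|\leq C|t-x|^\beta .
\end{equation}

\begin{lemma}\label{Lpoly}
There is $C_1>0$ such that, for $0<h\leq w\leq1$, $\tau=(h/w)^2$ and $q\in\Pi$,
\begin{equation}\label{poly}
\sup_{t\in W_h}|q(t)-q(x)-\nabla q(x)\cdot(t-x)|\leq C_1\tau\av{|q|}w .
\end{equation}
The functional $\Lambda(q)\triangleq q(x)+2C_1\tau\av qw$ satisfies
\begin{equation}\label{lam}
\Lambda(q)\leq\av{q_+}h+3C_1\tau\av{q_+}w ,
\end{equation}
and $\Lambda(q)\geq C_1\tau\av qw$ if $q\geq0$ on $W_w$.
\end{lemma}

The next lemma is the sampling bound of {\sc Calafiore} \& {\sc Campi}~\cite{CC}; see also {\sc G\"artner} \& {\sc Welzl}~\cite{GW}. Its short proof is recalled in the Appendix.

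\begin{lemma}\label{Lsamp}
Let $f$ satisfy A1. Let $\mathcal Q$ be a closed convex set of nonnegative continuous functions on $W\subseteq\TT$, lying in an affine space of dimension $k$ and containing a majorant of $f$. Consider an affine objective with compact sublevel sets in $\mathcal Q$. Let $\widehat q_Z$ minimize it among the members of $\mathcal Q$ covering $Z$ over $W$, ties being broken by the least Euclidean norm in fixed coordinates. Then
\[
\E_f\int_W(f-\widehat q_{Z_n})_+\leq\frac{kf_{\max}}{n+1},\qquad n\geq0 .
\]
\end{lemma}

The lower bounds use couplings in which the two parts of $S_f\triangle S_g$ play different roles.

\begin{lemma}\label{Lcoup}
Let $f,g$ satisfy A1, let $m\geq0$ be an integer, and put
\[
\pi_m\triangleq\frac N{f_{\min}}\Big[\int(f-g)_++\frac1{m+1}\int(g-f)_+\Big].
\]
A sample $Z$ of size $N$ from $S_f$ can be coupled with a sample $Z'$ from $S_g$ in each of the following ways.
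\begin{itemize}
\item[(a)] $Z'$ has size $N+m$, and $Z\subseteq Z'$ with probability at least $1-\pi_m$.
\item[(b)] $Z'$ has size $N$, and is obtained from $Z$ by raising at most $m$ points with probability at least $1-\pi_m-C\sqrt N\|f-g\|_2$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{Ldef}
Both defects of $H$ and of $I$ vanish, and $\Du(\widetilde T)=0$. Both defects of $T^w$ are at most $2C_1B\,\zeta(w)$.
\end{lemma}

\section{Main results}\label{s4}

For $\beta\leq2$ order preservation costs nothing in rate, since $I$ with $w=\underline w$ attains $N^{-\beta/(\beta+d)}$; see (\ref{free}) below. For $\beta>2$ and $\gamma\geq0$, define
\[
\psi_N(\gamma)\triangleq\max\Big\{N^{-\frac\beta{\beta+d}},\ N^{-\frac2{d+2}}\big(1\vee\gamma N^{\frac{d+4}{d+2}}\big)^{-\theta}\Big\},
\qquad \theta\triangleq\frac{d(\beta-2)}{2\beta+d(d+4)} .
\]

\begin{Theo}\label{th1}
Let $\beta>2$. Uniformly in $N\geq1$ and $\gamma\geq0$,
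\begin{align}
\inf_{\Da(T)\leq\gamma}R_N(T,\Sigma)&\asymp\psi_N(\gamma),\label{r1}\\
\inf_{\Du(T)\leq\gamma}R_N(T,\Sigma)&\asymp\min\Big\{\psi_N(\gamma),\ N^{-\frac{(d+4)\beta}{(d+2)(2\beta+d)}}\Big\}.\label{r2}
\end{align}
In each case the rate is attained by one of the estimators $I$, $T^w$, $\widetilde T$.
\end{Theo}

For $d=1$, the rate (\ref{r1}) stays at $N^{-2/3}$ as long as $\gamma\leq N^{-5/3}$. It then improves like $\gamma^{-(\beta-2)/(2\beta+5)}$, and reaches $N^{-\beta/(\beta+1)}$ at $\gamma=N^{-\beta/(\beta+1)}$. At $\gamma=0$ the rate (\ref{r2}) is $N^{-5\beta/(6\beta+3)}$. Hence an estimator which no raised point can lower profits from every additional derivative, but never attains the unrestricted rate.

\begin{Coro}\label{co1}
Let $\beta>2$ and $K>0$. There is $c_K>0$ such that, for all large $N$, every estimator with $R_N(T,\Sigma)\leq KN^{-\beta/(\beta+d)}$ has both defects at least $c_KN^{-\beta/(\beta+d)}$.
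\end{Coro}

Thus, for any rate-optimal method beyond the range treated in \cite{NG}, one more observation can lower the estimate by the order of its whole error. Such falls are not confined to artificial configurations: Lemma~\ref{Llow} produces them on samples from the model, with probability at least $1/4$.

Under B1, the covering function of smallest area has risk $O(1/N)$. This follows from Lemma~\ref{Lsamp}, since $\int\widehat q\leq\int f$ implies $\|\widehat q-f\|_1\leq2\int(f-\widehat q)_+$. The best order-preserving rate is governed by
\[
\omega_x(s)\triangleq\max\Big\{u(x):u\in V,\ \|u\|_\infty\leq1,\ \int u_+\leq s\Big\},\qquad
\Omega(s)\triangleq\int_\TT\omega_x(s)\,dx .
\]
Here $\omega_x$ is a one-sided version of the modulus of {\sc Donoho} \& {\sc Liu}~\cite{DL}, and $\Omega$ plays the role of the wet part in \cite{BL}.

\begin{Theo}\label{th2}
Under B1,
\[
\inf_{\Da(T)=0}R_N(T,\F)\asymp R_N(H,\F)\asymp\Omega(1/N).
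\]
Moreover, if $\Da(T^{(N)})=0$ for all $N$, then for Lebesgue almost every $f\in\F$,
\[
\limsup_{N\to\infty}R_N(T^{(N)},\{f\})\big/\Omega(1/N)>0 .
\]
\end{Theo}

\begin{Coro}\label{co2}
If $V\subset C^2(\TT)$ contains $1$, $\cos2\pi x_i$ and $\sin2\pi x_i$ for $i=1,\dots,d$, the rate in Theorem~\ref{th2} is $N^{-2/(d+2)}$. If $d=1$ and $V$ is spanned by $1$ and $\cos2\pi x$, it is $(\log N)/N$.
\end{Coro}

In particular, the limit $N^{-2/3}$ persists when the frontier is known to be a sinusoid with unknown level, amplitude and phase.

In the uniform norm the constant can be found as well. Under B2, let
\[
\Gamma\triangleq\max\{C_f^2\det D^2(g-f)(x):\ f,g\in\F,\ x\in\TT,\ g\geq f,\ g(x)=f(x)\}.
\]
The maximum exists by compactness. It is positive, as the pair $\bar f$, $\bar f+c\sigma$ shows. With $v_d$ the volume of the unit ball of $\R^d$, put
\[
e_N\triangleq\frac12\Big(\frac{d\sqrt\Gamma}{v_d}\,\frac{\log N}N\Big)^{2/(d+2)} .
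\]

\begin{Theo}\label{th3}
Under B2, and in particular for $\F=\Sigma$ with $\beta>2$,
\[
\inf_{\Da(T)=0}R^\infty_N(T,\F)=(1+o(1))\,\frac{e_N}2 .
\]
The shifted hull $H+e_N/2$ attains this asymptotic risk.
\end{Theo}

For example, take the sinusoids $a+b\cos2\pi(x-x_0)$ with $2\leq a\leq6$, $0\leq b\leq1$ and arbitrary $x_0$. A touching pair differs by a translate of $s(1-\cos2\pi x)$, with $s\leq2$ and $C_f\leq6-s$. Hence $\Gamma=\max_{0\leq s\leq2}4\pi^2s(6-s)^2=128\pi^2$, and the risk is asymptotic to $(\pi^2/2)^{1/3}(\log N/N)^{2/3}$.

\section{Conclusions}

The range $\beta\leq2$ covered by \cite{GIN} and \cite{NG} is exactly the range in which the minimax rate is compatible with order preservation, in either sense. Beyond it, accuracy and defect are exchanged according to a power law. The difference (\ref{main}) of two order-preserving statistics realizes this law.

The better exponent in (\ref{r2}) relies on uniform sampling, which allows the curvature of $f$ to be learnt from the abscissas alone. We have not treated other sampling densities, and the exact constant in $L_1$ remains unknown.

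\section{Appendix}

The preliminary lemmas are proved in Subsection~\ref{a1}. Upper and lower bounds follow in Subsections~\ref{a2} and~\ref{a3}, and are combined in Subsection~\ref{a4}.

\subsection{Proof of preliminary results}\label{a1}

\noindent\textbf{Proof of Lemma \ref{Lpoly}.}
Scaling and equivalence of norms on $\Pi$ give $\sup_{W_w}\|D^2q\|\leq Cw^{-2}\av{|q|}w$. Taylor's formula then yields (\ref{poly}). Averaging over $W_h$ removes the linear term, so $|q(x)-\av qh|\leq C_1\tau\av{|q|}w$. This gives the last assertion. It also gives (\ref{lam}), because $|q|+2q\leq3q_+$. \CQFD

\noindent\textbf{Proof of Lemma \ref{Lsamp}.}
Write $q\prec q'$ if $q$ has a smaller objective than $q'$, or the same objective and a smaller norm. The least admissible element is unique, and each set $\{q:q\prec q'\}$ is convex. Call $z\in Z$ essential if it lies over $W$ and is not covered by $\widehat q_{Z\setminus z}$. In that case $\widehat q_{Z\setminus z}\prec\widehat q_Z$.

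Suppose that $z_1,\dots,z_{k+1}$ are essential. For $i\geq1$, let $K_i$ be the set of $q\in\mathcal Q$ covering $z_i$. Let $K_0$ be the set of $q\in\mathcal Q$ with $q\prec\widehat q_Z$ which cover the remaining points over $W$. Any $k+1$ of these $k+2$ convex sets meet: use $\widehat q_Z$ if $K_0$ is omitted, and $\widehat q_{Z\setminus z_i}$ if $K_i$ is omitted. By Helly's theorem they all meet, contradicting the definition of $\widehat q_Z$.

So at most $k$ points are essential. By exchangeability, the last point of $Z_{n+1}$ is essential with probability at most $k/(n+1)$. This probability equals $C_f^{-1}\E_f\int_W(f-\widehat q_{Z_n})_+$. \CQFD

\noindent\textbf{Proof of Lemma \ref{Lcoup}.}
(a) Draw an independent uniform sequence in $S_f\cup S_g$. Let $Z$ consist of its first $N$ points in $S_f$, and $Z'$ of its first $N+m$ points in $S_g$. Let $M$ count the points falling in $S_g\setminus S_f$ before $Z$ is complete. If $Z\subset S_g$ and $M\leq m$, then $Z\subseteq Z'$. We have $\PP(Z\not\subset S_g)\leq N\int(f-g)_+/C_f$ and $\E M=N\int(g-f)_+/C_f$. Markov's inequality concludes.

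(b) The Kullback divergence between $f/C_f$ and $g/C_g$ is at most their $\chi^2$ divergence, hence at most $C\|f-g\|_2^2$. By Pinsker's inequality, the two vectors of abscissas can be made equal outside an event of probability $C\sqrt N\|f-g\|_2$. When they differ, draw the ordinates independently.

When they are equal, couple each pair of ordinates maximally, independently of the other pairs. If $g(X)\geq f(X)$, the ordinate is unchanged, except that with probability $(g-f)(X)/g(X)$ it is raised into $[f(X),g(X)]$. If $g(X)<f(X)$, it changes with probability $(f-g)(X)/f(X)$. The expected numbers of raised and lowered points are therefore at most $N\int(g-f)_+/C_f$ and $N\int(f-g)_+/C_f$. Apply Markov's inequality again. \CQFD

\noindent\textbf{Proof of Lemma \ref{Ldef}.}
Adding or raising a point shrinks the admissible sets defining $H$, $I$ and $J$, and does not change the objectives. Raising a point does not change $\widetilde p$, so the same argument applies to (\ref{des}). Finally, the added or raised point may be put into the set $Q$ in (\ref{area}). Thus $I^*$ increases by at most $B/(Nw^d)$, and $T^w$ decreases by at most $\lambda B/(Nw^d)=2C_1B\,\zeta(w)$. \CQFD

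\subsection{Upper bounds}\label{a2}

Throughout this subsection $Z=Z_n$ with $n\geq N$.

\begin{lemma}\label{Larea}
For $\beta>0$, $f\in\Sigma$, $x\in\TT$ and $0<w\leq1$,
\[
\E_f|I_Z(x)-\av fw|+\E_f|I^*_Z(x)-\av fw|\leq C\Big(w^\beta+\frac1{Nw^d}\Big).
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{Larea}.}
The passage from $I$ to $I^*$ is a Lipschitz regularization in the manner of {\sc McShane}~\cite{McS}. We control it by the median device of {\sc Nemirovsky} \& {\sc Yudin}~\cite{NY}.

By (\ref{tay}), $q_f+Cw^\beta\in\Pi_Z$. Hence $I^*_Z\leq I_Z\leq\av fw+Cw^\beta$, and it remains to bound $I^*_Z$ from below. Put $a=f_{\max}\dim\Pi/(Nw^d)$, so that the price in (\ref{area}) is $24a$.

For each $j\geq0$, split the indices into $2j+1$ fixed groups, each of size at least $\lfloor n/(2j+1)\rfloor$. For a group $G$ of points, let $\xi_G=(\av fw-I_G(x))_+$. These variables are independent, and $\E\xi_G\leq(2j+1)a$ by Lemma~\ref{Lsamp}. Their median $M_j$ therefore satisfies
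\[
\PP\big(M_j>s(2j+1)a\big)\leq\binom{2j+1}{j+1}s^{-j-1}\leq4^js^{-j-1}.
\]
Integrating over $s\geq8$ gives $\E(M_j-8(2j+1)a)_+\leq3a2^{-j}$ for $j\geq1$.

A set $Q$ of $j$ points misses at least $j+1$ groups. One of these has $\xi_G\leq M_j$, so $I_{Z\setminus Q}\geq I_G\geq\av fw-M_j$. Since $24j\geq8(2j+1)$ for $j\geq1$,
\[
(\av fw-I^*_Z)_+\leq M_0+\sum_{j\geq1}\big(M_j-8(2j+1)a\big)_+ .
\]
The expectation of the right-hand side is at most $4a$. \CQFD

By symmetry of the cube, $|\av fw-f(x)|\leq Cw^{\min(\beta,2)}$. Consequently
\begin{equation}\label{free}
R_N(I,\Sigma)\leq C\Big(w^{\min(\beta,2)}+\frac1{Nw^d}\Big).
\end{equation}

\begin{lemma}\label{Lup}
Let $\beta>2$. Then $R_N(T^w,\Sigma)\leq C\eps(w)$ for $\underline w\leq w\leq1$, and $R_N(\widetilde T,\Sigma)\leq C\eps(\widetilde w)$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{Lup}.}
It suffices to bound the expected error at each $x$.

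\medskip\noindent 1. Consider $T^w$. Since $\ell\geq2$, the polynomial $q_f(t)+Cw^{\beta-2}|t-x|^2$ belongs to $\Pi$. By (\ref{tay}) it majorizes $f$ on $W_w$. Hence $J_Z(x)\leq\Lambda(q_f)+C\eps(w)$.

Let $\widehat q$ be the minimizer in (\ref{main}). Applying (\ref{lam}) to $q_f-\widehat q$ gives
\[
\Lambda(q_f)-J_Z(x)\leq Ch^\beta+C\tau w^\beta+Ch^{-d}\int_{W_w}(f-\widehat q)_+ .
\]
Lemma~\ref{Lsamp} applies by the last assertion of Lemma~\ref{Lpoly}. With (\ref{bal}), it gives $\E|J_Z(x)-\Lambda(q_f)|\leq C\eps(w)$. Next,
\[
|\Lambda(q_f)-f(x)-\lambda\av fw|\leq C\lambda w^\beta\leq C\eps(w).
\]
Finally $1/(Nw^d)\leq w^\beta$, so Lemma~\ref{Larea} gives $\lambda\E|I^*_Z(x)-\av fw|\leq C\eps(w)$. These three bounds prove the first claim.

\medskip\noindent 2. Now let $w=\widetilde w$. By convexity of the loss, we may consider one fixed split. We first show that $\Delta\triangleq\sup_{W_w}|\widetilde p-p|$ satisfies $\E\Delta\leq Cw^\beta$.

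Before the replacement step, each coefficient of $\widetilde p$ has variance at most $C/N$, and $\|\phi_i\|_\infty\leq Cw^{-d/2}$. The expected uniform deviation of $\widetilde p$ from its mean is thus at most $C(Nw^d)^{-1/2}=Cw^\beta$. The mean is the projection of $p$ onto $\Pi$. This projection is bounded in the uniform norm and fixes $q_f/C_f$, so the bias is at most $Cw^\beta$. Since $2/\kappa\leq p\leq\kappa/2$, replacement occurs only when the error exceeds $1/\kappa$. It therefore multiplies the error by at most a constant.

\medskip\noindent 3. Put $a_*=f(x)/\widetilde p(x)$ and $r=q_f-a_*\widetilde p\in\Pi$. Since $|a_*-C_f|\leq C\Delta$, we have $r(x)=0$ and $\sup_{W_w}|r|\leq C(w^\beta+\Delta)$. Let
\[
g_*(t)=a_*\widetilde p(t)+\nabla r(x)\cdot(t-x).
\]
Then $g_*(x)=f(x)$. By (\ref{tay}) and (\ref{poly}),
\[
\sup_{W_h}|f-g_*|\leq\delta\triangleq C\big(h^\beta+\tau w^\beta+\tau\Delta\big),\qquad \E\delta\leq C\eps(w).
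\]
Let $\widehat g$ solve (\ref{des}). The function $g_*+\kappa\delta\widetilde p$ majorizes $f$ on $W_h$, so $\widehat g(x)\leq f(x)+\kappa^2\delta$.

Every function of the form $g=a\widetilde p+b\cdot(t-x)$ satisfies $g(x)=c_*\av gh$, where $c_*=\widetilde p(x)/\av{\widetilde p}h\in[\kappa^{-2},\kappa^2]$. Hence the objective has compact sublevel sets on the nonnegative functions of this form, and
\[
f(x)-\widehat g(x)=c_*\av{g_*-\widehat g}h\leq\kappa^2\Big(\delta+h^{-d}\int_{W_h}(f-\widehat g)_+\Big).
\]
Apply Lemma~\ref{Lsamp} to $Z^2$, conditionally on $Z^1$, and use (\ref{bal}). \CQFD

For a positive definite matrix $A$, write $|t|_A^2=t^TAt$. For $e>0$,
\[
\int_{\R^d}\big(e-\tfrac12|t|_A^2\big)_+dt=\frac{v_d(2e)^{1+d/2}}{(d+2)\sqrt{\det A}} .
\]
The definition of $e_N$ then gives, for $s>0$,
\begin{equation}\label{cap}
\frac N{C_f}\int_{\R^d}\big(se_N-\tfrac12|t|_A^2\big)_+dt
=s^{1+d/2}\Big(\frac{\Gamma}{C_f^2\det A}\Big)^{1/2}\frac d{d+2}\log N .
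\end{equation}

\begin{lemma}\label{Lhull}
Assume B2. Let $s>1$ and $\nu<\frac d{d+2}(s^{1+d/2}-1)$. For all large $N$, all $n\geq N$ and all $f\in\F$,
\[
\PP_f\big(\sup(f-H_Z)>se_N\big)\leq N^{-\nu}.
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{Lhull}.}
Put $e=se_N$ and fix a small $\eta>0$. On the event considered, some $g\in\F$ covers $Z$ and has $\max(f-g)>e$. Replacing $g$ by a convex combination with $f$, we may assume that this maximum equals $e$. Let it be attained at $x$. Then $\nabla(g-f)(x)=0$ and $G\triangleq D^2(g-f)(x)\succeq0$.

As $e\to0$, every limit of such triples $(f,g,x)$ is admissible in the definition of $\Gamma$. By compactness, $C_f^2\det G\leq\Gamma+\eta$ for large $N$, uniformly. From a finite set of matrices depending only on $\eta$ and $\F$, choose $A$ with $G+\eta\,\mathrm{Id}\preceq A\preceq G+2\eta\,\mathrm{Id}$. Then
\begin{equation}\label{det}
C_f^2\det A\leq\Gamma+C\eta .
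\end{equation}
By equicontinuity of the second derivatives, $(f-g)(t)\geq e-\frac12|t-x|_A^2$ on a ball around $x$ whose radius depends only on $\eta$ and $\F$.

In a fixed grid of $O_\eta(e^{-d/2})$ points, choose $x'$ with $|x-x'|_A\leq\eta\sqrt{2e}$. If $|t-x'|_A\leq\sqrt{2e}$, then $\frac12|t-x|_A^2\leq\frac12|t-x'|_A^2+3\eta e$. For large $N$, the cap
\[
\big\{(t,y):\ 0\leq f(t)-y<(1-3\eta)e-\tfrac12|t-x'|_A^2\big\}
\]
therefore lies strictly above the graph of $g$, and contains no sample point.

For a given $f$ there are $O_\eta(N^{d/(d+2)})$ such caps satisfying (\ref{det}), and they are not random. By (\ref{cap}), each is empty with probability at most $N^{-\nu'}$, where
\[
\nu'=\frac d{d+2}\big((1-3\eta)s\big)^{1+d/2}\Big(\frac\Gamma{\Gamma+C\eta}\Big)^{1/2}.
\]
For small $\eta$ we have $\nu'-d/(d+2)>\nu$, and the union bound concludes. \CQFD

\subsection{Lower bounds}\label{a3}

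\begin{lemma}\label{Llow}
Let $\beta>2$. There is $c_0>0$ with the following property. Suppose that $\underline w\leq w\leq1$ and $R_N(T,\Sigma)\leq c_0\eps(w)$. Then there are $f,g\in\Sigma$, $x\in\TT$, and coupled samples $Z$ from $S_f$ and $Z'$ from $S_g$ such that, with probability at least $1/4$, the sample $Z'$ is obtained from $Z$ by adding at most $\lfloor\mu/2\rfloor$ points and
\[
T_Z(x)-T_{Z'}(x)\geq c_0\eps(w).
\]
If $w\leq\widetilde w$, the same holds with ``raising'' in place of ``adding''.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{Llow}.}
1. Take a smooth function $0\leq\chi\leq1$, supported in $(-\frac12,\frac12)^d$ and equal to $1$ on $[-\frac14,\frac14]^d$. Choose $\lfloor1/w\rfloor^d$ disjoint open cubes of side $w$ in $\TT$, with centres $t_j$. Define $f_\vartheta=\bar f=(f_{\min}+f_{\max})/2$ outside the cubes, and in the $j$-th cube put
\[
f_\vartheta(t_j+wt)=\bar f+\rho w^\beta\chi(t)\big(\vartheta^j_0+\vartheta^j_1\cdot t+\vartheta^j_2|t|^2\big),
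\qquad\vartheta^j\in[-2d,2d]^{d+2}.
\]
The derivatives of $f_\vartheta-\bar f$ of order $i\leq\ell+1$ are bounded by $C\rho w^{\beta-i}$. Thus all $f_\vartheta$ belong to $\Sigma$ if $\rho$ is a small constant.

\medskip\noindent 2. Put $m=\lfloor\mu/2\rfloor\leq N$ and
\[
r(\vartheta,x)=\sum_{n\in\{N,N+m\}}\E_{f_\vartheta}|T_{Z_n}(x)-f_\vartheta(x)| .
\]
Give $\vartheta$ the uniform distribution. The points $t_j+ws$ with $s\in[-\frac14,\frac14]^d$ fill a volume of at least $4^{-d}$. So at one of them, say $x=t_j+ws$, the mean of $r(\cdot,x)$ is at most $2\cdot4^dR_N(T,\Sigma)$.

Let $\vartheta'$ be obtained by adding $(|s|^2-\tau,-2s,1)$ to the block $\vartheta^j$. The set $\{\vartheta^j\in[-d,d]^{d+2}\}$ has probability $2^{-d-2}$, and its translate lies in the parameter set. Averaging over it yields $\vartheta$ with
\begin{equation}\label{two}
r(\vartheta,x)+r(\vartheta',x)\leq C_2R_N(T,\Sigma),\qquad C_2=2^{3d+4}.
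\end{equation}

\medskip\noindent 3. Put $f=f_\vartheta$ and $g=f_{\vartheta'}$. These functions differ only in the $j$-th cube, where
\[
(g-f)(t_j+wt)=\rho w^\beta\chi(t)\big(|t-s|^2-\tau\big).
\]
Hence $f(x)-g(x)=\rho\eps(w)$, and
\[
N\!\int(f-g)_+\leq C\rho\mu\tau^{1+d/2}=C\rho,\qquad
N\!\int(g-f)_+\leq C\rho\mu\leq2C\rho(m+1).
\]
If $w\leq\widetilde w$, we also have $N\|f-g\|_2^2\leq C\rho^2Nw^{2\beta+d}\leq C\rho^2$. Fix $\rho$ so small that the relevant coupling of Lemma~\ref{Lcoup} succeeds with probability at least $1/2$.

Take $c_0=\rho/(8C_2)$. By (\ref{two}) and Markov's inequality,
\[
|T_Z(x)-f(x)|+|T_{Z'}(x)-g(x)|\leq\rho\eps(w)/2
\]
with probability at least $3/4$. With probability at least $1/4$ both events occur, and then $T_Z(x)-T_{Z'}(x)\geq\rho\eps(w)/2$. \CQFD

\begin{lemma}\label{Lfin}
Assume B1, and let $\mathcal G\subseteq\F$ have Lebesgue measure $|\mathcal G|>0$. There is $c_{\mathcal G}>0$ such that, for all $N$ and all $T$ with $\Da(T)=0$,
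\[
\int_{\mathcal G}R_N(T,\{f\})\,df\geq c_{\mathcal G}\,\Omega(1/N).
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{Lfin}.}
By continuity of translations in $L_1$, there is $0<\rho\leq f_{\min}/4$ such that $|\mathcal G\cap(\mathcal G+u)|\geq|\mathcal G|/2$ for all $u\in V$ with $\|u\|_\infty\leq\rho$. Let $r(f,x)$ be the sum of the expected absolute errors at $x$ for the sample sizes $N$ and $2N$.

Fix $x$, and let $u$ attain $\omega_x(1/N)$. For $f\in\mathcal G\cap(\mathcal G+\rho u)$, put $g=f-\rho u\in\mathcal G$. Apply Lemma~\ref{Lcoup}(a) with $m=N$, for which $\pi_m\leq1/2$. With probability at least $1/2$ we have $T_Z(x)\leq T_{Z'}(x)$, whereas $f(x)-g(x)=\rho\,\omega_x(1/N)$. Therefore
\[
r(f,x)+r(g,x)\geq\rho\,\omega_x(1/N)/2 .
\]
Integrating over $f$ gives $\int_{\mathcal G}r(f,x)\,df\geq\rho|\mathcal G|\,\omega_x(1/N)/8$. Integrating over $x$ proves the lemma with $c_{\mathcal G}=\rho|\mathcal G|/16$. \CQFD

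\begin{lemma}\label{Lsup}
Assume B2 and let $0<s<1$. Uniformly over $T$ with $\Da(T)=0$, we have $R^\infty_N(T,\F)\geq(1-o(1))\,se_N/2$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{Lsup}.}
1. We first construct an almost extremal pair whose point of contact can be moved. By B2,
\begin{equation}\label{conv}
v*\varphi\in\|\varphi\|_1\,\U\qquad\text{for all }v\in\U,\ \varphi\in L_1(\TT).
\end{equation}
Let $(f^0,g^0)$ attain $\Gamma$ at $x=0$, and let $c\sigma\in\U$. For small $a>0$, put
\[
f^1=(1-2a)f^0+2a\bar f,\qquad g^1=(1-2a)g^0+2a\bar f+ac\sigma .
\]
Both lie in $\bar f+(1-a)\U$. Their difference is nonnegative, vanishes only at $0$, and has a positive definite Hessian there.

Convolve both functions with a narrow probability density $\varphi$. They stay in $\bar f+(1-a)\U$ and move arbitrarily little in $C^2$. Their difference thus has a unique nondegenerate minimum, whose position and value are close to $0$. Subtract this value from the second function, and translate both so that the minimum is at $0$.

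Choosing first $a$ small and then $\varphi$ narrow, we obtain $f,g\in\bar f+(1-a/2)\U$ with the following properties. The function $u=g-f\geq0$ vanishes only at $0$, the matrix $A=D^2u(0)$ is positive definite, and
\begin{equation}\label{less}
s^{1+d/2}\big(\Gamma/(C_f^2\det A)\big)^{1/2}<1 .
\end{equation}
By (\ref{conv}), $f-f(\cdot-x)\in\|\varphi-\varphi(\cdot-x)\|_1\,\U$. Put $e=se_N$. For large $N$ and all $x$ in a fixed ball around $0$, it follows that
\[
g_x\triangleq f+u(\cdot-x)-e=g(\cdot-x)+[f-f(\cdot-x)]-e\ \in\F .
\]

\medskip\noindent 2. The set $\{u<e\}$ has diameter $O(\sqrt e)$. We can therefore choose points $x_1,\dots,x_M$ in this ball, with $M$ of order $(N/\log N)^{d/(d+2)}$, for which the caps $S_f\setminus S_{g_{x_j}}$ are disjoint. Each cap has probability $p_N=C_f^{-1}\int(e-u)_+$. By Taylor's formula, (\ref{cap}) and (\ref{less}),
\[
\lim_{N\to\infty}Np_N/\log N<d/(d+2).
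\]
Let $Z$ be a sample of size $N$ from $S_f$. Let $E_j$ be the event that the $j$-th cap is empty, and put $K=\sum_j\mathbf 1_{E_j}$. Then $\E K=M(1-p_N)^N\to\infty$. Since $(1-2p_N)^N\leq(1-p_N)^{2N}$, we have $\mathrm{Var}\,K\leq\E K$. Hence $\E|K/\E K-1|\to0$.

\medskip\noindent 3. Given $E_j$, the family $Z$ is a uniform sample from $S_f\cap S_{g_{x_j}}$. This set occupies a fraction at least $2/\kappa$ of $S_{g_{x_j}}$. Realize $Z$ as the first $N$ points in $S_f$ of an independent uniform sequence in $S_{g_{x_j}}$, and let $Z'$ consist of the first $\kappa N$ points of the sequence. By Chebyshev's inequality, $Z\subseteq Z'$ with probability $1-O(1/N)$. On that event $T_Z(x_j)\leq T_{Z'}(x_j)$, so
\[
e=f(x_j)-g_{x_j}(x_j)\leq\|T_Z-f\|_\infty+\|T_{Z'}-g_{x_j}\|_\infty .
\]
Put $\xi=\min(e,\|T_Z-f\|_\infty)$ and $R=R_N^\infty(T,\F)$. We have shown that $\E[\xi\mid E_j]\geq(1-o(1))e-R$, uniformly in $j$. The events $E_j$ are equally likely, so averaging over $j$ gives
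\[
(1-o(1))e-R\leq\frac{\E[\xi K]}{\E K}\leq\E\xi+e\,\E\Big|\frac K{\E K}-1\Big|\leq R+o(e).
\]
The lemma follows. \CQFD

\subsection{Proof of the main results}\label{a4}

\noindent\textbf{Proof of Theorem \ref{th1}.}
1. By (\ref{par}),
\[
\eps(w)=N^{-\frac2{d+2}}w^{\frac{d(\beta-2)}{d+2}},\qquad
\zeta(w)=N^{-\frac{d+4}{d+2}}w^{-\frac{2\beta+d(d+4)}{d+2}} .
\]
Thus $\eps$ increases and $\zeta$ decreases. Let $w(\gamma)$ be the solution of $\zeta(w)=\gamma$, truncated to $[\underline w,1]$, with $w(0)=1$. Then $\eps(w(\gamma))=\psi_N(\gamma)$, and $\eps(\widetilde w)$ is the second term in (\ref{r2}). Multiplying $\gamma$ by a constant changes $\psi_N(\gamma)$ by at most a constant factor.

\medskip\noindent 2. For the upper bounds, put $\gamma'=\gamma/(2C_1B)$. If $\gamma'<\zeta(1)$, use $I$ with $w=N^{-1/(d+2)}$. Its defects vanish, and its risk is at most $CN^{-2/(d+2)}=C\psi_N(\gamma')$ by (\ref{free}). Otherwise use $T^w$ with $w=w(\gamma')$. By Lemmas~\ref{Ldef} and~\ref{Lup}, both defects are at most $\gamma$ and the risk is at most $C\psi_N(\gamma')$. The estimator $\widetilde T$ supplies the second term in (\ref{r2}).

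\medskip\noindent 3. For the lower bounds, take $w=w(\gamma/c_0)$ in case (\ref{r1}), and $w=\min\{w(\gamma/c_0),\widetilde w\}$ in case (\ref{r2}). Then either $w=\underline w$ or $\gamma\leq c_0\zeta(w)$. Suppose that the relevant defect of $T$ is at most $\gamma$, and that $R_N(T,\Sigma)\leq c_0\eps(w)$. Making the changes of Lemma~\ref{Llow} one point at a time gives
\[
c_0\eps(w)\leq\gamma\lfloor\mu/2\rfloor .
\]
If $w=\underline w$, then $\mu=1$ and the right-hand side is zero. Otherwise it is at most $c_0\eps(w)/2$. Both cases are impossible, so $R_N(T,\Sigma)>c_0\eps(w)$. \CQFD

\noindent\textbf{Proof of Corollary \ref{co1}.}
Let $\gamma$ be either defect, which we may assume finite. We have $\eps(\underline w)=\zeta(\underline w)=N^{-\beta/(\beta+d)}$ and $\widetilde w/\underline w\to\infty$. For large $N$, Theorem~\ref{th1} therefore gives $w(\gamma)\leq C_K\underline w<1$. Hence $\gamma\geq\zeta(C_K\underline w)=c_K\zeta(\underline w)$. \CQFD

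\noindent\textbf{Proof of Theorem \ref{th2}.}
The function $\omega_x$ is nonnegative, nondecreasing and concave. In particular $\omega_x(Cs)\leq C\omega_x(s)$ for $C\geq1$. Let $\widehat g$ attain the minimum (\ref{hull}) at $x$, with ties broken as in Lemma~\ref{Lsamp}. Since $f-\widehat g\in V$ has norm at most $2b_0$,
\[
0\leq f(x)-H_Z(x)\leq2b_0\,\omega_x\Big(\frac1{2b_0}\int(f-\widehat g)_+\Big).
\]
By Jensen's inequality and Lemma~\ref{Lsamp}, the expectation is at most $C\omega_x(1/N)$. Integration over $x$ gives the upper bound. Lemma~\ref{Lfin} with $\mathcal G=\F$ gives the lower bound.

Suppose that the ratio in the last assertion tends to zero on a set of positive measure. By Egorov's theorem it does so uniformly on a set $\mathcal G$ of positive measure, which contradicts Lemma~\ref{Lfin}. \CQFD

\noindent\textbf{Proof of Corollary \ref{co2}.}
Let $s\leq1$. If $V\subset C^2$, averaging an admissible $u$ over a cube of side $h$ gives $u(x)\leq sh^{-d}+Ch^2$. Hence $\omega_x(s)\leq Cs^{2/(d+2)}$. In the first case, the function $u=(s^{2/(d+2)}-\sigma(\cdot-x))/d$ is admissible, because $\sigma(t)\geq4|t|^2$ on $[-\frac12,\frac12]^d$. This gives the matching lower bound.

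In the second case, by symmetry it suffices to take $0<x\leq1/4$. Each $u\in V$ is at least $u(x)$ on $[-x,x]$ or on its complement. Thus $\omega_x(s)\leq\min\{s/(2x),Cs^{2/3}\}$. For $x\geq s^{1/3}$ and small $c$, the function $u(t)=csx^{-3}(\cos2\pi t-\cos4\pi x)$ is admissible, and $u(x)\asymp s/x$. Integration gives $\Omega(s)\asymp s\log(1/s)$ as $s\to0$. \CQFD

\noindent\textbf{Proof of Theorem \ref{th3}.}
The lower bound follows from Lemma~\ref{Lsup} as $s\uparrow1$. The estimator $H+e_N/2$ has zero defects. Since $H_Z\leq f$,
\[
\|H_Z+e_N/2-f\|_\infty\leq\max\{e_N/2,\ \sup(f-H_Z)-e_N/2\},
\]
and this loss is bounded. Apply Lemma~\ref{Lhull} with a given $s\in(1,4)$ and some $\nu>0$, and again with the values $4$ and $1$ in their place. We obtain
\[
R_N^\infty(H+e_N/2,\F)\leq(s-\tfrac12)e_N+4e_NN^{-\nu}+C/N .
\]
Divide by $e_N$, let $N\to\infty$, and then let $s\downarrow1$. \CQFD

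\end{document}
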